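\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\stab}[1]{\Vert #1\Vert_{\mathrm{stab}}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}

\title{Sample-optimal mixed state tomography requires magic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pelecanos, Spilecki, Tang, and Wright reduced mixed state tomography to pure state tomography by random purification. Pure states can be learned sample-optimally with Clifford measurements, so one might hope to carry out their whole algorithm with stabilizer operations. We show that this is impossible, for their algorithm and for every other.

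Consider protocols which apply adaptive Clifford circuits and Pauli measurements jointly to all copies of a state of dimension $d=2^m$, with unlimited quantum memory. For every $\eps\le 1/200$, we prove that learning an arbitrary mixed state to trace distance $\eps$ in this model takes $\Omega(d^3/(\eps^2\log^{17}(d/\eps)))$ copies, even if the protocol may also use $d^2/2000$ arbitrary two-qubit gates. Up to the logarithmic factor, this is the cost of measuring the copies one at a time, whereas general measurements need only $O(d^2/\eps^2)$ copies. In particular, at this accuracy every sample-optimal algorithm uses $\Omega(d^2)$ non-Clifford gates when $\eps$ is constant.

The proof has two main parts. The first is a structure theorem for stabilizer groups, derived from the Park--Pham theorem. The second is a bound on the overlap between stabilizer states and tensor powers of a random matrix, which holds for all powers at once.
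\end{abstract}

\section{Introduction}

Learning a $d$-dimensional mixed state to trace distance $\eps$ takes $\Theta(d^3/\eps^2)$ copies if they are measured one at a time~\cite{GKKT20,CHL+23}, and $\Theta(d^2/\eps^2)$ copies if they are measured jointly~\cite{HHJ+16,OW16}. Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25} located this saving in a single step. Their algorithm applies the random purification channel of Tang, Wright, and Zhandry~\cite{TWZ25} and then learns the purification with single-copy measurements. They suggest that this explains what entanglement across copies is for.

The second step of their algorithm can be made simpler still. Random Clifford measurements already learn pure states with the optimal number of copies (Proposition~\ref{prop:upper}). So purification is also the only step which needs \emph{magic}, meaning operations outside the stabilizer formalism. These are the expensive operations in most fault-tolerant architectures, and many advantages of joint measurements do without them. For example, Bell sampling is a Clifford measurement on two copies, and it gives an exponential saving for purity testing~\cite{CCHL22}. Could a stabilizer circuit take the place of purification, or recover even part of the factor of $d$?

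\subsection{Joint stabilizer measurements save at most logarithmic factors}

Throughout, $d=2^m$. A \emph{stabilizer protocol} receives $\rho^{\otimes n}$ and performs finitely many steps. In each step it adds a qubit in the state $|0\rangle$, applies a Clifford unitary, or measures a Pauli operator. Steps may involve all the qubits, and may depend arbitrarily on earlier outcomes and on random coins. There is no limit on memory, depth, or classical computation. A protocol \emph{with $t$ non-Clifford gates} may also apply arbitrary one- and two-qubit unitaries, at most $t$ times on each run.

\begin{theorem}[Tomography with little magic]\label{thm:main}
Let $0<\eps\le 1/200$. Suppose that a protocol with at most $d^2/2000$ non-Clifford gates, given $n$ copies of any state $\rho\in\mathbb C^{d\times d}$, outputs a state within trace distance $\eps$ of $\rho$ with probability at least $2/3$. Then
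\[
n=\Omega\Big(\frac{d^3}{\eps^2\log^{17}(d/\eps)}\Big).
\]
\end{theorem}

Single-copy Clifford measurements achieve $O(d^3/\eps^2)$, so this is tight up to the logarithmic factor. It follows that at a small constant accuracy, any algorithm using $d^{3-\Omega(1)}$ copies needs $\Omega(d^2)$ non-Clifford gates. For the algorithm of~\cite{PSTW25}, we can say where they must go.

\begin{corollary}[Purification needs magic]\label{cor:purify}
There is an integer $C$ such that, for large $d$, implementing the rank-$d$ random purification channel on $n=Cd^2$ copies to diamond distance $1/10$ takes $\Omega(n)$ non-Clifford gates.
\end{corollary}

\begin{proof}
Follow the channel by the pure state algorithm of Proposition~\ref{prop:upper}, in dimension $d^2$, with error $1/200$ and failure probability $1/10$. Then trace out the purifying register of the estimate. This learns $\rho$ from $Cd^2$ copies with probability at least $4/5$ and uses no further non-Clifford gates. By Theorem~\ref{thm:main}, the channel used more than $d^2/2000$ of them.
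\end{proof}

\subsection{From stabilizer norms to many-copy protocols}

The hard states have the form $\rho=(I+H)/d$, where $H$ is a small multiple of a random traceless Hermitian matrix. Their nonidentity Pauli expectations have size about $\eps/d$. We show that even if $\rho$ is known, a stabilizer protocol gathers evidence for $\rho$ against $I/d$ very slowly.

\paragraph{The nonadaptive case.}
Write $p_\rho$ and $p_0$ for the outcome distributions on $\rho$ and $I/d$. Suppose that the protocol measures a fixed group of commuting Paulis, and that all nonidentity Pauli expectations of $\rho$ have magnitude at most $\alpha$. At most $d^{|T|}$ group elements are supported on a given set $T$ of copies. Parseval's identity then gives $\sum_y p_\rho(y)^2/p_0(y)\le(1+d\alpha^2)^n$. Each copy is therefore worth about $\eps^2/d$ bits, and tomography needs about $d^2$ bits.

\paragraph{The adaptive case.}
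Parseval's identity is not available when the group depends on the outcomes. Our replacement uses the \emph{stabilizer norm}
\[
\stab{X}=\max\{|\langle s|X|s\rangle| : |s\rangle\text{ is a stabilizer state}\}.
\]
Every stabilizer protocol can be simulated by a random decision tree of commuting Pauli measurements (Section~\ref{sec:trees}), so it suffices to consider such trees.

\begin{theorem}[Divergence of a Pauli decision tree]\label{thm:divergence}
There is a quantity $K=O(\log^7(2nd))$ for which the following holds. Let $\rho=(I+H)/d$ be a state with $\stab{H}\le1/4$. Then the leaves $y$ of any Pauli decision tree on $n$ copies satisfy
\[
\ln\sum_y\frac{p_\rho(y)^2}{p_0(y)}\le n\cdot\Big(2\stab{H}^2+3m\sum_{j=2}^n(32K)^j\stab{H^{\otimes j}}\Big).
\]
\end{theorem}

Note that the $j$-th term is counted about $nK^j$ times rather than $\binom nj$ times. To achieve this, we enlarge the measured group by every Pauli which can almost always be moved onto a sparse random set of copies. The enlarged group is still nearly abelian. We prove that in it, each copy belongs to at most $K^j$ connected clusters of size $j$.

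It remains to bound the stabilizer norms. A union bound over stabilizer states works while $j$ is well below $\sqrt d$. Beyond that there are too many stabilizer states, and we need a structural argument.

\begin{theorem}[Stabilizer norms of a random matrix]\label{thm:norms}
Let $\bG=d^{-1}\sum_{P\ne I}\boldsymbol g_P P$, where $P$ ranges over the $m$-qubit Paulis and the $\boldsymbol g_P$ are independent standard Gaussians. There are an absolute constant $c_0>0$ and a quantity $\kappa=O(m)$ such that, with probability tending to $1$ as $m\to\infty$,
\[
\stab{\bG^{\otimes j}}\le\min\Big\{\frac{7jm}{\sqrt d},\ \frac{\kappa}{d^{c_0}}\Big\}^j\qquad\text{for all }j\ge1.
\]
\end{theorem}

\subsection{Prior work}

Chen, Huang, Li, Liu, and Sellke~\cite{CHL+23} proved the $\Omega(d^3/\eps^2)$ bound for adaptive single-copy measurements, and we use their Gaussian hard instance. For measurements on $k$ copies at a time, the first lower bound is due to Chen, Li, and Liu~\cite{CLL24}. Tight bounds were obtained by Keskin, Luo, Majid, and Radzihovsky~\cite{KLMR26} and by Nayak and Zhou~\cite{NZ26}. These results allow arbitrary gates but limit the number of copies held at once, so their models are incomparable with ours. For stabilizer protocols with unlimited memory, we know of no earlier tomography bound beyond the general $\Omega(d^2/\eps^2)$ of~\cite{HHJ+16}. The closest work on the power of these protocols is by Liu, Helsen, and Lami~\cite{LHL26}. They construct orthogonal mixed states which adaptive stabilizer operations distinguish with only exponentially small bias.

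Several of our tools have relatives elsewhere. Enlarging the measured group resembles the clean-up of parity decision trees~\cite{BTW15,GTW21} and the pinning of linear systems~\cite{ACGM20}. The commutation argument is the one behind the cleaning lemma~\cite{BT09}. The cluster count is in the spirit of the codeword counting bound of~\cite{KPS24}. Theorem~\ref{thm:norms} is a stabilizer analogue of Montanaro's weak multiplicativity theorem~\cite{Mon13}, with a different proof. That proof uses the fact that large intersecting families resemble dictatorships~\cite{Fri08,DF09}.

\subsection{Discussion}

\paragraph{Logarithms and constants.}
We have not optimized the exponent $17$, and our value of $c_0$ is tiny, so the constant in Theorem~\ref{thm:main} is only of asymptotic interest. When $\log(1/\eps)$ exceeds a small power of $d$, the theorem is weaker than the general lower bound. We expect that the true complexity is $\Theta(d^3/\eps^2)$.

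\paragraph{Low rank.}
Padding with qubits in the state $|0\rangle$ gives a lower bound of $\widetilde\Omega(r^3/\eps^2)$ for stabilizer protocols on rank-$r$ states. Is the answer $dr^2/\eps^2$, as it is for single-copy measurements?

\paragraph{The amount of magic.}
Do $\widetilde O(d^2)$ non-Clifford gates suffice for sample-optimal tomography at constant accuracy? We prove only the lower bound.

\subsection{Organization}

Section~\ref{sec:prelims} contains preliminaries. Section~\ref{sec:closure} proves the structure theorem, and Section~\ref{sec:divergence} deduces Theorem~\ref{thm:divergence} from it. Section~\ref{sec:norms} proves Theorem~\ref{thm:norms} and can be read independently of those two sections. Section~\ref{sec:main} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelims}

Random variables are written in bold. We write $\tau$ for the trace divided by the dimension, and we call the $n$ copies \emph{sites}.

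\subsection{Paulis and subspaces}

Let $V=(\mathbb F_2^{2m})^n$, with its symplectic form $[\cdot,\cdot]$. Each $v\in V$ labels a Hermitian Pauli $P_v$, and $P_u$ commutes with $P_v$ exactly when $[u,v]=0$. For $T\subseteq[n]$, let $V_T$ be the set of vectors supported on the sites in $T$. For a subspace $W$, let $W_T=W\cap V_T$. A subspace $S$ is \emph{isotropic} if the form vanishes on it. A \emph{code projector} of $S$ is the projector onto a joint eigenspace of its Paulis. It has the form $\Pi=|S|^{-1}\sum_{v\in S}\pm P_v$, and $\tau(\Pi)=1/|S|$.

For any subspace $W$, let $\cE_W$ be the orthogonal projection of matrices onto the algebra $\mathrm{span}\{P_w:w\in W\}$. It is the average of the conjugations by $P_u$ for $u\in W^\perp$. If $Y$ lies in the algebra, then
\begin{equation}\label{eq:module}
\cE_W(XY)=\cE_W(X)Y\qquad\text{and}\qquad\tau(YX)=\tau(Y\cE_W(X)).
\end{equation}

\begin{lemma}[Nearly isotropic subspaces]\label{lem:opnorm}
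If $W$ has an isotropic subspace of codimension $u$, then $\Vert\cE_W(X)\Vert_\infty\le4^u\stab{X}$ for every Hermitian $X$.
\end{lemma}

\begin{proof}
The radical $N=W\cap W^\perp$ has at most $4^u$ cosets in $W$. Summing over coset representatives $c$, we have $\cE_W(X)=\sum_cP_c\,\cE_N(P_cX)$. Moreover, $\cE_N(P_cX)=\sum_\Pi\Pi\cdot\tau(\Pi P_cX)/\tau(\Pi)$, where $\Pi$ ranges over the code projectors of $N$. Since $P_c$ commutes with the Paulis of $N$, the range of $\Pi$ has an orthonormal basis of stabilizer states which are eigenvectors of $P_c$. Hence $|\tau(\Pi P_cX)|\le\tau(\Pi)\stab X$.
\end{proof}

\subsection{Stabilizer protocols}\label{sec:trees}

In a \emph{Pauli decision tree}, each node carries an isotropic subspace $S\subseteq V$ and one of its code projectors $\Pi$. The root has $S=\{0\}$. An internal node measures some $P_v$ with $v\in S^\perp\setminus S$. Its two children carry the subspace $S+\langle v\rangle$ and the projectors $\Pi(I\pm P_v)/2$. A node is reached with probability $\tr(\Pi\rho^{\otimes n})$.

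The output of any stabilizer protocol can be generated by choosing such a tree at random, independently of $\rho$, and post-processing its leaf~\cite{BSS16}. Let us recall why. By induction, the Kraus operator of each partial transcript is a multiple of $U(\Pi\otimes|0\cdots0\rangle)$ for a Clifford $U$. Pull the next measured Pauli back through $U$ and call it $P$. Suppose that $P$ anticommutes with a stabilizer $Q$ of $\mathrm{range}(\Pi)\otimes|0\cdots0\rangle$. On this subspace, $(I\pm P)/2$ then acts as $1/\sqrt2$ times the Clifford $(Q\pm P)/\sqrt2$, so the measurement is a coin toss. Otherwise, $P$ acts on the subspace as a signed Pauli from $S^\perp$. In that case the outcome is either already known or is a query of the tree.

The following upper bounds are a standard consequence of classical shadows.

\begin{proposition}[Single-copy Clifford tomography]\label{prop:upper}
Single-copy Clifford measurements learn a pure state to trace distance $\eps$ with probability $1-\delta$ from $O((d+\log(1/\delta))/\eps^2)$ copies. They learn a mixed state with probability $2/3$ from $O(d^3/\eps^2)$ copies.
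\end{proposition}

\begin{proof}
By~\cite{HKP20}, $O(\log(M/\delta)/\alpha^2)$ random Clifford measurements estimate the expectations of any $M$ rank-one projectors to within $\alpha$, with probability $1-\delta$. Apply this to a $1/4$-net of the unit sphere with $M\le9^{2d}$. Any state consistent with the estimates is within $4\alpha$ of $\rho$ in operator norm. In the pure case, take $\alpha=\eps/4$ and output a consistent pure state. In general, take $\alpha=\eps/(2d)$.
\end{proof}

\subsection{Random sets}

A \emph{$p$-random set} contains each element independently with probability $p$. A union of independent random sets with densities summing to at most $p$ can be coupled to lie inside a $p$-random set. A family of sets is \emph{increasing} if it is closed under supersets. A family $\cG$ \emph{covers} $\cF$ if every member of $\cF$ contains a member of $\cG$. We use the following form of the Kahn--Kalai conjecture.

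\begin{theorem}[Park--Pham~\cite{PP24}]\label{thm:pp}
There is an absolute constant $C_{\mathrm{PP}}\ge1$ for which the following holds. Let $\cF$ be an increasing family on at most $n$ elements, and suppose that a $p$-random set lies in $\cF$ with probability at most $1/2$. Then $\cF$ has a cover $\cG$ with $\sum_{A\in\cG}q^{|A|}\le1/2$, where $q=p/(C_{\mathrm{PP}}\log_2(2n))$.
\end{theorem}

\noindent Note that the members of such a cover are nonempty.

\section{The closure of a stabilizer group}\label{sec:closure}

In a GHZ state, every pair of sites is joined by a stabilizer $Z_kZ_l$. These relations have a simple explanation, since they all follow once we add the single-site operators $Z_k$ to the group. The reason to add $Z_k$ is that it is equivalent, modulo the stabilizers, to an operator on almost any small random set of sites. We now make this into a general construction. Fix
\[
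p_1=\frac1{4m}\qquad\text{and}\qquad\zeta=\frac1{16m^2n}.
\]

\begin{definition}[Closure]
A subspace $W\subseteq V$ is \emph{closed} if $\Pr[v\notin W+V_{\bR}]\ge\zeta$ for every $v\notin W$, where $\bR$ is $p_1$-random. The \emph{closure} $\cl(S)$ is obtained from $S$ by adding violating vectors, one at a time, until the subspace is closed.
\end{definition}

By induction, any closed subspace containing $S$ contains each added vector. Thus $\cl(S)$ is the smallest closed subspace containing $S$. In particular, $S\subseteq S'$ implies $\cl(S)\subseteq\cl(S')$.

\subsection{The closure is nearly isotropic}

\begin{lemma}\label{lem:isotropic}
Let $S$ be isotropic and $W=\cl(S)$. Then $W_{\{k\}}$ is isotropic for each site $k$. For every $T\subseteq[n]$, the space $W_T$ has an isotropic subspace of codimension at most $|T|$.
\end{lemma}

\begin{proof}
At most $2mn$ vectors are added to $S$. By a union bound and induction over these vectors, $W\subseteq S+V_{\bR}$ except with probability $2mn\zeta$. Now color the sites uniformly at random with $4m$ colors. Each color class is $p_1$-random, and $4m\cdot2mn\zeta<1$. So there is a partition $R_1,\ldots,R_{4m}$ of the sites with $W\subseteq S+V_{R_i}$ for every $i$.

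Suppose that $w,w'\in W$ both vanish on $R_i\cup R_j$, where $i\ne j$. Choose $v\in V_{R_i}$ and $v'\in V_{R_j}$ with $w+v\in S$ and $w'+v'\in S$. Vectors with disjoint supports are orthogonal, so
\[
0=[w+v,w'+v']=[w,w'].
\]
Thus $W_{T\setminus(R_i\cup R_j)}$ is isotropic. If $T=\{k\}$, we choose two classes which miss $k$. In general, we choose two classes which together contain at most $|T|/(2m)$ sites of $T$. Vanishing on these sites imposes at most $|T|$ linear conditions.
\end{proof}

\subsection{The closure has few clusters}

Fix a subspace $W$, and let $Q_T$ be the image of $V_T$ in the quotient $V/W$. Two disjoint sets $J,Y\subseteq[n]$ are \emph{linked} if $Q_J\cap Q_Y\ne\{0\}$. Equivalently, $W_{J\cup Y}\ne W_J\oplus W_Y$. A nonempty set is \emph{connected} if, whenever it is split into two nonempty parts, the parts are linked. In particular, singletons are connected.

By splitting repeatedly, we can partition any $T$ into connected sets $B$ such that
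\begin{equation}\label{eq:components}
Q_T=\bigoplus_BQ_B\qquad\text{and}\qquad W_T=\bigoplus_BW_B.
\end{equation}
Every connected subset of $T$ lies within one part, so this partition is unique. We call its parts the \emph{components} of $T$.

\begin{theorem}[Counting clusters]\label{thm:count}
There is a quantity $K=O(\log^7(2nd))$ such that, for every closed $W$ and every $j\ge1$, each site belongs to at most $K^j$ connected sets of size $j$.
\end{theorem}

Let $\ell=\log_2(2nd)$ and $w=\lceil\log_2(4n)\rceil$. Call a set \emph{scattered} if it has no connected subset with more than $w$ sites. Subsets of scattered sets are scattered.

\begin{lemma}[Random sets are scattered]\label{lem:scattered}
There is a density $p_*=\Omega(\ell^{-5})$ such that, for every closed $W$, a $p_*$-random set is scattered with probability at least $3/4$.
\end{lemma}

\begin{proof}
We first consider a single nonzero vector $v\in V/W$. Let $h=\lceil\log_2(1/\zeta)\rceil$ and $p_2=p_1/h$. Applying closedness to a union of $h$ independent $p_2$-random sets shows that $\Pr[v\notin Q_{\bR}]^h\ge\zeta$ for a $p_2$-random $\bR$. Hence
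\begin{equation}\label{eq:onevector}
\Pr[v\notin Q_{\bR}]\ge1/2.
\end{equation}

Next, fix a set $J$ with $|J|\le w$, and let $p_3=p_2/(16mw)$. Draw independent $p_3$-random sets $\bR_1,\ldots,\bR_{16mw}$. Using a fixed rule, choose a nonzero $\boldsymbol v_i\in Q_J\cap Q_{\bR_i}$ if there is one, and set $\boldsymbol v_i=0$ otherwise. Let $\beta=\Pr[\boldsymbol v_i\ne0]$. By~\eqref{eq:onevector}, given a nonzero value of $\boldsymbol v_i$, it lies outside $Q_{\bR_1\cup\cdots\cup\bR_{i-1}}$ with probability at least $1/2$. It is then linearly independent of the earlier vectors. Therefore $16mw\cdot\beta/2\le\dim Q_J\le2mw$, and so $\beta\le1/4$.

We may now apply Theorem~\ref{thm:pp} to the subsets of $[n]\setminus J$ which are linked to $J$. They have a cover $\cG_J$, consisting of subsets of $[n]\setminus J$, with $\sum_{A\in\cG_J}q^{|A|}\le1/2$. Here $q=p_3/(C_{\mathrm{PP}}\log_2(2n))=\Omega(\ell^{-5})$.

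Suppose that $B$ is connected, $k\in B$, and $|B|>w$. Start with $J=\{k\}$. As long as $|J|\le w$, the set $B\setminus J$ is linked to $J$, so it contains some $A\in\cG_J$, which we add to $J$. This produces a nonempty sequence $A_1,\ldots,A_s$ of disjoint subsets of $B$ with total size at least $w$. For fixed $k$ and $s$, the sum of $\prod_iq^{|A_i|}$ over all possible sequences is at most $2^{-s}$. Take $p_*=q/2$. The probability that a $p_*$-random set contains the sets of some such sequence is at most $n\cdot2^{-w}\sum_{s\ge1}2^{-s}\le1/4$.
\end{proof}

A probability bound does not by itself count the large connected sets, since many of them could share an unlikely core. The next lemma bounds the ways of extending a given core.

\begin{lemma}[Extensions inside a scattered set]\label{lem:extensions}
Let $J$ be nonempty, let $R$ be scattered, and let $x=1/(8mw)$. Then
\[
\sum_{Y\subseteq R\setminus J:\ J\cup Y\text{ connected}}x^{|Y|}\le2^{|J|}.
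\]
\end{lemma}

\begin{proof}
We may assume that $R$ is disjoint from $J$. Let $C_1,C_2,\ldots$ be the components of $R$, and let $X=Q_J\cap Q_R$. Then $\dim X\le2m|J|$. By~\eqref{eq:components}, there are coordinate maps $\pi_i:X\to Q_{C_i}$.

Call an index set $\mathcal I$ \emph{realizable} if, for each $i\in\mathcal I$, some vector in $X$ has a nonzero $i$-th coordinate and has all coordinates outside $\mathcal I$ equal to zero. If $J\cup Y$ is connected, then $\mathcal I=\{i:Y\cap C_i\ne\emptyset\}$ is realizable. Indeed, $Y\cap C_i$ is linked to $J\cup(Y\setminus C_i)$. This gives a vector of $Q_J$ which is the sum of a nonzero vector in $Q_{Y\cap C_i}$ and a vector in $Q_{Y\setminus C_i}$.

Let $y=1/(4m)$. Since $(1+x)^w-1\le y$, the sets $Y$ with a given index set $\mathcal I$ have total weight at most $y^{|\mathcal I|}$. To sum over $\mathcal I$, consider the following random process. Start with $X'=X$ and visit the indices in order. If $\pi_i$ vanishes on $X'$, skip $i$. Otherwise, select $i$ with probability $y$, and with the remaining probability replace $X'$ by $X'\cap\ker\pi_i$.

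Follow the run which tries to select exactly a realizable set $\mathcal I$. No index in $\mathcal I$ is skipped, and $X'$ shrinks at most $\dim X$ times. So this run has probability at least $y^{|\mathcal I|}(1-y)^{\dim X}$. As a result,
\[
\sum_{\mathcal I\text{ realizable}}y^{|\mathcal I|}\le(1-y)^{-2m|J|}\le2^{|J|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $p=p_*/2$, and let $\bR$ be $p$-random. Call $Y$ \emph{safe} if $Y\cup\bR$ is scattered with probability at least $1/2$. The unsafe sets form an increasing family. By Lemma~\ref{lem:scattered}, a $p$-random set is unsafe with probability at most $1/2$. Theorem~\ref{thm:pp} therefore gives a cover $\cG$ of the unsafe sets with $\sum_{A\in\cG}q^{|A|}\le1/2$, where now $q=\Omega(\ell^{-6})$.

If $Y$ is safe, then $\Pr[Y\subseteq\bR\text{ and }\bR\text{ is scattered}]\ge p^{|Y|}/2$. Averaging Lemma~\ref{lem:extensions} over the scattered values of $\bR$ gives
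\begin{equation}\label{eq:safe}
\sum_{Y\subseteq[n]\setminus J\text{ safe}:\ J\cup Y\text{ connected}}(xp)^{|Y|}\le2^{|J|+1}.
\end{equation}

Now take a connected set $B$ containing $k$. Remove $k$, and then remove members of $\cG$ for as long as possible. The remainder $Y$ is safe, and $J=B\setminus Y$ is a disjoint union of $\{k\}$ and members of $\cG$. With $\lambda=\min\{xp,q/2\}=\Omega(\ell^{-7})$, Equation~\eqref{eq:safe} gives
\[
\sum_{B\ni k\text{ connected}}\lambda^{|B|-1}\le\sum_J\lambda^{|J|-1}2^{|J|+1}\le4\prod_{A\in\cG}\big(1+(2\lambda)^{|A|}\big)\le4e^{1/2}<7.
\]
The theorem follows with $K=7/\lambda$.
\end{proof}

\section{The divergence of a Pauli decision tree}\label{sec:divergence}

Let $S$ be isotropic, and write $W=\cl(S)$ and $A_k=W_{\{k\}}$. For a traceless Hermitian $H$, define
\[
F_S(H)=\bigotimes_{k=1}^n\big(I+\cE_{A_k}(H)\big)\qquad\text{and}\qquad\eta(H)=\sum_{j=2}^n(16K)^j\stab{H^{\otimes j}}.
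\]
Each $A_k$ is isotropic, so $F_S(H)$ contains only information available to single-copy stabilizer measurements. Our next lemma says that it accounts for the probability of a node, up to a factor of $e^{\eta(H)}$ per site.

\begin{lemma}[Comparison with a product]\label{lem:compare}
Suppose that $\stab H\le1/2$. Let $C_k$ be subspaces with $A_k\subseteq C_k\subseteq V_{\{k\}}$, and let $U=\{k:C_k\ne A_k\}$. Then every code projector $\Pi$ of $S$ satisfies
\[
\tau\Big(\Pi\cdot\bigotimes_k\big(I+\cE_{C_k}(H)\big)\Big)\le e^{\eta(H)|U|}\cdot\tau\big(\Pi F_S(H)\big).
\]
\end{lemma}

\begin{proof}
Let $f_k=I+\cE_{A_k}(H)$ and $\Delta_k=\cE_{C_k}(H)-\cE_{A_k}(H)$, and write $\Delta_T=\bigotimes_{k\in T}\Delta_k$. By Lemmas~\ref{lem:opnorm} and~\ref{lem:isotropic}, $f_k\succeq I/2$. Each $f_k$ belongs to the algebra of $W$, so~\eqref{eq:module} gives
\begin{equation}\label{eq:expand}
\cE_W\Big(\bigotimes_k(f_k+\Delta_k)\Big)=\sum_{T\subseteq U}\cE_{W_T}(\Delta_T)\otimes\bigotimes_{k\notin T}f_k.
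\end{equation}
By~\eqref{eq:components}, $\cE_{W_T}(\Delta_T)$ is the tensor product of the matrices $\cE_{W_B}(\Delta_B)$ over the components $B$ of $T$. It vanishes if some component is a singleton, because $\cE_{A_k}(\Delta_k)=0$.

Each $\Delta_k$ is a difference of two averages of Pauli conjugates of $H$. The stabilizer norm is invariant under Pauli conjugation, so $\stab{\Delta_B}\le2^{|B|}\stab{H^{\otimes|B|}}$. Lemmas~\ref{lem:opnorm} and~\ref{lem:isotropic} then give
\[
\Vert\cE_{W_B}(\Delta_B)\Vert_\infty\le8^{|B|}\stab{H^{\otimes|B|}}.
\]
Using $I\preceq2f_k$ on the sites in $T$, we find that~\eqref{eq:expand} is at most $F_S(H)$ times
\[
\prod_{B\subseteq U\text{ connected},\ |B|\ge2}\Big(1+16^{|B|}\stab{H^{\otimes|B|}}\Big)\le e^{\eta(H)|U|}
\]
in the PSD order. The last inequality is Theorem~\ref{thm:count}. Finally, $\Pi$ is PSD and lies in the algebra of $W$, so the lemma follows from~\eqref{eq:module}.
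\end{proof}

We apply this lemma twice: once at the leaves, and once along the edges of the tree to handle adaptivity.

\begin{proof}[Proof of Theorem~\ref{thm:divergence}]
Let $\eta=\eta(2H)\ge\eta(H)$ and $h=\stab H$. For a node $y$ with subspace $S$ and projector $\Pi$, define
\[
M(y)=\tau\big(\Pi F_S(2H)\big)\ge0\qquad\text{and}\qquad a(y)=\sum_k\dim A_k\le mn.
\]
The two children $y_\pm$ of $y$ share a subspace $S'\supseteq S$, and hence share single-site spaces $A'_k\supseteq A_k$. Their projectors sum to $\Pi$. Applying Lemma~\ref{lem:compare} to $2H$ with $C_k=A'_k$ gives
\[
M(y_+)+M(y_-)=\tau\big(\Pi F_{S'}(2H)\big)\le e^{\eta\cdot(a(y_\pm)-a(y))}M(y).
\]
So the sum of $e^{-\eta a(y)}M(y)$ does not increase when a node is replaced by its children. At the root $M=1$. Therefore
\begin{equation}\label{eq:mass}
\sum_{y\text{ a leaf}}M(y)\le e^{\eta mn}.
\end{equation}

Now fix a leaf $y$. We have $p_0(y)=\tau(\Pi)$ and $p_\rho(y)=\tau(\Pi(I+H)^{\otimes n})$. By Lemma~\ref{lem:compare} with $C_k=V_{\{k\}}$, followed by Cauchy--Schwarz,
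\[
\frac{p_\rho(y)^2}{p_0(y)}\le e^{2\eta n}\cdot\frac{\tau(\Pi F_S(H))^2}{\tau(\Pi)}\le e^{2\eta n}\cdot\tau\big(\Pi F_S(H)^2\big).
\]
For $|x|\le h\le1/4$, we have $(1+x)^2\le(1+2h^2)(1+2x)$. Applying this to each factor gives $F_S(H)^2\preceq e^{2h^2n}F_S(2H)$. Summing over the leaves with~\eqref{eq:mass}, we conclude that
\[
\ln\sum_y\frac{p_\rho(y)^2}{p_0(y)}\le n\big(2h^2+(m+2)\eta\big).
\]
Since $m+2\le3m$, this completes the proof.
\end{proof}

\section{Stabilizer norms of a random matrix}\label{sec:norms}

\subsection{Typical matrices}

Fix $\kappa=Cm$ for a sufficiently large absolute constant $C\ge14$.

\begin{definition}[Typical matrix]
A traceless Hermitian $G\in\mathbb C^{d\times d}$ is \emph{typical} if the following hold.
\begin{enumerate}
\item[(a)] $\Vert G\Vert_\infty\le3$.
\item[(b)] $|\tau(P_vG)|\le\kappa/d$ for all $v$, and $|\tau(P_uGP_vG)|\le\kappa/d$ for all $(u,v)\ne(0,0)$.
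\item[(c)] $|\tau(\Pi PG^{\otimes j})|\le\tau(\Pi)\cdot(7jm/\sqrt d)^j$ for all $j\ge1$, all code projectors $\Pi$ on $j$ sites, and all Paulis $P$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
The matrix $\bG$ is typical with probability tending to $1$ as $m\to\infty$.
\end{lemma}

\begin{proof}
The matrix $\bG$ is the traceless part of a GUE matrix whose norm tends to $2$, which gives (a). The first half of (b) is a union bound over Gaussians.

For the second half, $\tau(P_u\bG P_v\bG)$ is a quadratic form in the Gaussian coefficients. Its matrix has at most one nonzero entry in each row and column, of modulus $d^{-2}$. So the matrix has operator norm at most $d^{-2}$ and Frobenius norm at most $d^{-1}$. The mean of the form is $0$ if $u\ne v$, and it is $-d^{-2}$ if $u=v\ne0$. The Hanson--Wright inequality, applied to the real and imaginary parts, and a union bound over $d^4$ pairs give (b).

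For (c), write $\boldsymbol z=\tr(X\bG^{\otimes j})$, where $X=\Pi P/\tr\Pi$ has trace norm $1$. The matrix $\E[\bG\otimes\bG]=(d\cdot\mathrm{SWAP}-I)/d^2$ has norm at most $2/d$. By Wick's formula, for every integer $t\geq 1$,
\[
\E|\boldsymbol z|^{2t}\le\big\Vert\E\bG^{\otimes2jt}\big\Vert_\infty\le(2jt-1)!!\cdot(2/d)^{jt}\le(2jt/d)^{jt}.
\]
Take $t=5jm^2$. Markov's inequality shows that $|\boldsymbol z|^2\le(40j^2m^2/d)^j$ except with probability $2^{-10j^2m^2}$. There are at most $2^{5j^2m^2}$ pairs $(\Pi,P)$. A union bound over these pairs and over $j$ finishes the proof.
\end{proof}

Property (c) gives the first bound in Theorem~\ref{thm:norms}. We will show that every typical $G$ satisfies the second.

\subsection{Two bounds for a fixed stabilizer state}

Fix a typical $G$ and a stabilizer state $|s\rangle$ on $j$ sites, with isotropic subspace $S$ of dimension $jm$. For disjoint sets $B,D\subseteq[j]$, define
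\[
\sigma(D)=\dim S_D,\qquad e(D)=m|D|-\sigma(D),\qquad r_B(D)=\sigma(B\cup D)-\sigma(D).
\]
We write $r_l$ for $r_{\{l\}}$ and $G^D$ for the tensor power of $G$ on the sites in $D$. We use the following standard facts.

The reduced state on $D$ is proportional to a code projector of $S_D$, which has rank $2^{e(D)}$. Thus $e(D)\ge0$ is the entanglement entropy, and $e(D)=e([j]\setminus D)$. Also, $r_B(D)=\dim((S+V_D)\cap V_B)$. This lies between $0$ and $2m|B|$ and increases with $D$, so $\sigma$ is supermodular.

The first bound is useful when the entanglement in $|s\rangle$ is widely spread.

\begin{lemma}[Cutting]\label{lem:cut}
For every $U\subseteq[j]$, there is a set $Y\subseteq U$ such that
\[
|\langle s|G^{\otimes j}|s\rangle|^2\le(\kappa+9)^j\cdot2^{-e(Y)-(\sigma(U)-\sigma(Y))}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the support projector of the reduced state on $U$. Since $\Pi|s\rangle=|s\rangle$, property (a) gives
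\[
|\langle s|G^{\otimes j}|s\rangle|^2\le9^{j-|U|}\big\Vert\Pi G^U\Pi|s\rangle\big\Vert^2=9^{j-|U|}\cdot\frac{\tau(\Pi G^U\Pi G^U)}{\tau(\Pi)}.
\]
Expanding both projectors, the last ratio is at most
\[
2^{-\sigma(U)}\sum_{u,v\in S_U}\prod_{k\in U}|\tau(P_{u_k}GP_{v_k}G)|\le\sum_{Y\subseteq U}2^{2\sigma(Y)-\sigma(U)}(\kappa/d)^{|Y|}9^{|U\setminus Y|}.
\]
Here we grouped the pairs $(u,v)$ by the union $Y$ of their supports and used (a) and (b). Now take the $Y$ which maximizes $2\sigma(Y)-\sigma(U)-m|Y|=-e(Y)-(\sigma(U)-\sigma(Y))$.
\end{proof}

The second bound is useful when $|s\rangle$ looks like a product of one- and two-site states after we set aside a few sites.

\begin{lemma}[Small blocks]\label{lem:blocks}
Let $D\subseteq[j]$, and let $\mathcal B$ be a collection of disjoint subsets of $[j]\setminus D$, each of size one or two. Then $|\langle s|G^{\otimes j}|s\rangle|\le\kappa^j2^{-\mathrm{gain}(D,\mathcal B)}$, where
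\[
\mathrm{gain}(D,\mathcal B)=\sum_{B\in\mathcal B}\Big(r_B(D)-\frac{m|B|}2\Big)-2m|D|.
\]
\end{lemma}

\begin{proof}
Let $U=[j]\setminus D$ and $Z=(S+V_D)\cap V_U$. The subspace $S_U\subseteq Z$ is orthogonal to all of $Z$ and has codimension $2e(D)$ in it. So the symplectic form has rank at most $2m|D|$ on $Z$. The spaces $Z_B$, for $B\in\mathcal B$, have disjoint supports, so the ranks of the form on them sum to at most $2m|D|$. Choose a maximal isotropic subspace $N_B$ of each $Z_B$, and let $N=\bigoplus_BN_B$. Then
\[
\dim N\ge\sum_Br_B(D)-m|D|.
\]
The space $S_U+N$ is isotropic. Extend it to an isotropic $S'\subseteq V_U$ of dimension $m|U|$.

Let $\Pi$ again be the support projector of the reduced state on $U$. Its range has an orthonormal basis of $2^{e(D)}\le2^{m|D|}$ joint eigenvectors of $S'$, and any two of these are related by a Pauli, up to a phase. Bounding the norm of a matrix by its dimension times its largest entry, we obtain
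\[
|\langle s|G^{\otimes j}|s\rangle|\le3^{|D|}\Vert\Pi G^U\Pi\Vert_\infty\le3^{|D|}2^{m|D|}\cdot|\langle s'|PG^U|s'\rangle|
\]
for one of the basis vectors $|s'\rangle$ and some Pauli $P$.

Now $\langle s'|PG^U|s'\rangle=\sum_{v\in S'}\pm\tau(P_vPG^U)$, with the signs of the stabilizers of $|s'\rangle$. Split this sum into the $2^{m|U|-\dim N}$ cosets of $N$. The signed Paulis in $N$ sum to $\bigotimes_B\Pi_B/\tau(\Pi_B)$, where $\Pi_B$ is a code projector of $N_B$. So the sum over each coset factors across the blocks and the remaining sites. A block contributes at most $(\kappa/\sqrt d)^{|B|}$ by (c), and each remaining site contributes at most $\kappa/d$ by (b). Hence
\[
|\langle s'|PG^U|s'\rangle|\le\kappa^{|U|}\cdot2^{-\dim N+\sum_Bm|B|/2}.
\]
Combining the three displayed inequalities proves the lemma.
\end{proof}

\subsection{One of the two bounds applies}

If cutting fails, we will find that many sites are recoverable from a sparse random set almost as often as no-cloning allows. The next lemma turns this into pairs of sites. Its proof uses Friedgut's spectral method~\cite{Fri08}. A family is \emph{intersecting} if every two of its members, equal or not, have a common element.

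\begin{lemma}[Intersecting families]\label{lem:dictator}
Let $\cF$ be increasing and intersecting, let $\bR$ be $p$-random with $0<p\le2^{-24}$, and let $\mu=\Pr[\bR\in\cF]$. Then $\mu\le p$. If $\mu\ge p/32$, then some element $i$ satisfies $\Pr[\bR\cup\{i\}\in\cF]\ge2^{-11}$.
\end{lemma}

\begin{proof}
Let $f$ be the indicator of $\cF$, and let $\omega_k$ be its $p$-biased Fourier weight at degree $k$. Then $\omega_0=\mu^2$ and $\sum_k\omega_k=\mu$. Sample two disjoint $p$-random sets, independently across elements. The two membership indicators of an element have correlation $-\xi$, where $\xi=p/(1-p)$. The sets cannot both belong to $\cF$, so
\[
0=\sum_k(-\xi)^k\omega_k.
\]
This gives $\mu^2\le\xi(\mu-\mu^2)$, which implies $\mu\le p$. It also gives $\mu^2\le\xi\omega_1+\xi^3\mu$. When $\mu\ge p/32$, it follows that $\omega_1\ge\mu/128$.

The degree-one part of $f$ is $L=\sum_i\beta_i(x_i-p)$, where $0\le\beta_i\le\Pr[\bR\cup\{i\}\in\cF]$. Let $\beta=\max_i\beta_i$. By independence, $\E L^4\le3\omega_1^2+\beta^2\omega_1$. H\"older's inequality gives $\omega_1=\E[fL]\le\mu^{3/4}(\E L^4)^{1/4}$. Rearranging,
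\[
\beta^2\ge(\omega_1/\mu)^3-3\omega_1\ge2^{-21}-3p\ge2^{-22}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
Set $u=2^{-25}$, $\theta=u^2/32$, and $c_0=\theta/2$. We must show that $|\langle s|G^{\otimes j}|s\rangle|\le\kappa^j2^{-c_0mj}$. By Lemma~\ref{lem:blocks}, it suffices to find $D$ and $\mathcal B$ with gain at least $c_0mj$. Let $\bD$ be a $u$-random subset of $[j]$.

\paragraph{Case 1: $\E e(\bD)\le umj/4$.}
Then $\E\sigma(\bD)\ge3umj/4$. Supermodularity gives $\sigma(D)\le\sum_{l\in D}r_l(D\setminus l)$, so
\[
\sum_l\E r_l(\bD\setminus l)\ge3mj/4.
\]
Let $\mathcal B$ consist of all singletons outside $\bD$. The expected gain is at least $(1-u)mj/4-2umj\ge mj/8$, which settles this case.

\paragraph{Case 2: $\E e(\bD)>umj/4$.}
For each $D$, apply Lemma~\ref{lem:cut} to $U=[j]\setminus D$. We are done unless, for every $D$, the resulting set $Y$ satisfies
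\[
e(Y)\le\theta mj\qquad\text{and}\qquad\delta:=\sigma(U)-\sigma(Y)\le\theta mj.
\]
So assume that it does, and write $X(D)=U\setminus Y$. The sets $D$, $X=X(D)$, and $Y$ partition $[j]$. The symmetry of $e$ gives $\delta=m|X|-e(D)+e(Y)$ and $r_X(D)=m|X|+e(D)-e(Y)$. Therefore
\begin{equation}\label{eq:partners}
m|X|\ge e(D)-\theta mj\qquad\text{and}\qquad2m|X|-r_X(D)=\delta\le\theta mj.
\end{equation}

This says that $X$ as a whole is almost recoverable from $D$. To recover its individual sites, we add an independent $u$-random set $\bD'$. Fix $D$, and consider the function $\phi(Z)=2m|Z|-r_Z(D)$ on subsets of $X$. It is increasing and submodular, with $\phi(\emptyset)=0$. So for $Z=X\cap\bD'$,
\[
\sum_{l\in Z}\Big(2m-r_l\big((D\cup\bD')\setminus l\big)\Big)\le\sum_{l\in Z}\big(\phi(Z)-\phi(Z\setminus l)\big)\le\phi(Z)\le\phi(X)\le\theta mj.
\]
The $l$-th summand on the left is independent of whether $l\in\bD'$. Taking expectations,
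\begin{equation}\label{eq:sprinkle}
\sum_{l\in X}\E\Big[2m-r_l\big((D\cup\bD')\setminus l\big)\Big]\le\theta mj/u.
\end{equation}

Define the increasing family $\cF_l=\{R\subseteq[j]\setminus l:r_l(R)>3m/2\}$. It is intersecting. Indeed, if $R$ and $R'$ are disjoint, then $(S+V_R)\cap V_{\{l\}}$ and $(S+V_{R'})\cap V_{\{l\}}$ are orthogonal, as in Lemma~\ref{lem:isotropic}. Their dimensions then sum to at most $2m$.

The set $\bR=\bD\cup\bD'$ is $p$-random, where $p=2u-u^2\le2^{-24}$. By~\eqref{eq:partners}, $\E|X(\bD)|\ge uj/4-\theta j$. By~\eqref{eq:sprinkle}, the expected number of sites $l\in X(\bD)$ with $\bR\setminus l\notin\cF_l$ is at most $2\theta j/u=uj/16$. Hence
\[
\sum_l\Pr[\bR\setminus l\in\cF_l]\ge uj/8\ge pj/16.
\]
Each term is at most $p$ by Lemma~\ref{lem:dictator}, so at least $j/32$ terms are at least $p/32$. For each such site $l$, that lemma supplies a partner $l'\ne l$ with $\Pr[(\bR\setminus l)\cup\{l'\}\in\cF_l]\ge2^{-11}$.

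Call such a site $l$ \emph{active} if this event occurs and $l,l'\notin\bR$. The event is independent of whether $l$ and $l'$ belong to $\bR$. So the number $\boldsymbol a$ of active sites has mean at least $2^{-17}j$. Take a maximal matching $\mathcal M$ among the pairs $\{l,l'\}$ with $l$ active. There are two possibilities.
\begin{itemize}
\item If $|\mathcal M|\ge\boldsymbol a/10$, we use $D=\bR$ and $\mathcal B=\mathcal M$. Each pair has $r_B(\bR)>3m/2$, so the gain is at least $m\boldsymbol a/20-2m|\bR|$.
\item Otherwise, we let $D$ be $\bR$ together with the $2|\mathcal M|$ matched sites, and we let $\mathcal B$ consist of the unmatched active sites. By maximality, their partners lie in $D$, so each has $r_l(D)>3m/2$. The gain is at least $m(\boldsymbol a-6|\mathcal M|)-2m|\bR|\ge m\boldsymbol a/20-2m|\bR|$.
\end{itemize}
The expected gain is therefore at least $(2^{-17}/20-2p)mj\ge2^{-22}mj\ge c_0mj$. This completes the proof.
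\end{proof}

\section{The lower bound for tomography}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For bounded $m$, the theorem follows from the $\Omega(1/\eps^2)$ bound for estimating the bias of a coin. We may thus assume that $m$ is large. We may also assume that $n\le d^3/\eps^2$, so that $K=O(\log^7(d/\eps))$ and $\eps K=O(m^7)$.

\paragraph{Removing the non-Clifford gates.}
Let $\mathcal D$ be the completely depolarizing channel on one or two qubits. For every unitary channel $\mathcal U$ on the same qubits, comparing Choi matrices shows that $16\mathcal D-\mathcal U$ is completely positive. Replace each non-Clifford gate by $\mathcal D$, which is a uniformly random Pauli. The result is a stabilizer protocol which succeeds on every state with probability at least $(2/3)\cdot16^{-d^2/2000}$. We view it as a random Pauli decision tree. Below, the transcript $y$ includes the tree and all the coins, whose distribution does not depend on the state.

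\paragraph{Bounding the divergence.}
Let $\rho_G=(I+16\eps G)/d$. If $G$ is typical, then $\Vert16\eps G\Vert_\infty\le1/4$, so $\rho_G$ is a state and Theorem~\ref{thm:divergence} applies to it. Set $z=512\eps K$ and $j_0=\lceil2/c_0\rceil$. Since $z=O(m^7)$ and $m$ is large, both $7j_0mz$ and $\kappa z$ are at most $d^{c_0/2}/2$. Every typical $G$ satisfies both bounds of Theorem~\ref{thm:norms}. Using the first for $j\le j_0$ and the second for $j>j_0$,
\[
\sum_{j\ge2}z^j\stab{G^{\otimes j}}\le\frac{2(7j_0mz)^2}d+(\kappa z)^2\sum_{j>j_0}2^{2-j}d^{-c_0j/2}=O\Big(\frac{m^2z^2}d\Big).
\]
Also $\stab{16\eps G}^2=O(m^2\eps^2/d)$. So for every typical $G$,
\begin{equation}\label{eq:final}
\sum_y\frac{p_{\rho_G}(y)^2}{p_0(y)}\le e^\Lambda,\qquad\text{where}\quad\Lambda=O\Big(\frac{n\eps^2\log^{17}(d/\eps)}d\Big).
\end{equation}

\paragraph{A fixed estimate is rarely correct.}
If a fixed state $\widehat\rho$ is within trace distance $\eps$ of $\rho_{\bG}$, then $\bG$ lies in a fixed trace-norm ball of radius $d/8$. By Anderson's inequality, this has probability at most $\Pr[\Vert\bG\Vert_1\le d/8]$. Since $\Vert G\Vert_1\ge\tr(G^2)/\Vert G\Vert_\infty$, the median of $\Vert\bG\Vert_1$ is at least $d/4$ for large $m$. Moreover, $\Vert\bG\Vert_1$ is a $1$-Lipschitz function of the Gaussian coefficients. By Gaussian concentration, the probability is at most $e^{-d^2/128}$.

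\paragraph{Putting it together.}
Let $\chi(G,y)$ be $1$ if $G$ is typical and the output on transcript $y$ is within trace distance $\eps$ of $\rho_G$, and let it be $0$ otherwise. By Lemma~\ref{lem:typical}, $\bG$ is typical with probability at least $1/2$. Cauchy--Schwarz and~\eqref{eq:final} now give
\[
\frac13\cdot16^{-d^2/2000}\le\E_{\bG}\sum_yp_{\rho_{\bG}}(y)\chi(\bG,y)\le e^{\Lambda/2}\Big(\sum_yp_0(y)\E_{\bG}\chi(\bG,y)\Big)^{1/2}\le e^{\Lambda/2-d^2/256}.
\]
Since $\ln(16)/2000<1/700$, we conclude that $\Lambda=\Omega(d^2)$. By~\eqref{eq:final}, this is the claimed bound on $n$.
\end{proof}

\end{document}
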